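\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\vb}{\vspace{3mm}}
\newcommand{\OU}{\textsc{ou}}
\newcommand{\SDE}{\textsc{sde}}
\newcommand{\LDP}{\textsc{ldp}}
\newcommand{\DD}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{^{\top}}
\newcommand{\s}{^\star}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\inter}{\mathrm{int}\,}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Invisible boundaries for reflected\\ Ornstein-Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
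\maketitle

\begin{abstract}\noindent
We consider an Ornstein-Uhlenbeck process in $\R^n$ with a stable drift matrix and small isotropic noise, normally reflected in a closed convex set with nonempty interior. Such a domain is called invisible if the reflection changes none of the transient large-deviations rates. Huang, Mandjes and Spreij found that half-lines and intervals around the long-run mean have this property. We prove that a domain is invisible if and only if its support function is excessive for an explicit linear stochastic differential equation, driven by one scalar Brownian motion. A bounded invisible domain exists if and only if the solutions of that equation have bounded first moments. In every dimension $n\geqslant2$ there is a nonempty open set of stable drifts for which no domain other than $\R^n$ is invisible. For non-normal drift matrices in the plane we find the exact threshold, in terms of the principal eigenvalue of an Ince equation. At the threshold the invisible domain other than $\R^2$ is unique up to dilation, and it is not an ellipse.
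\end{abstract}

\section{Introduction}
Reflected Ornstein-Uhlenbeck (\OU) processes model mean-reverting quantities that are subject to a constraint, such as the length of a queue with reneging \cite{WG}. Reflection destroys the Gaussian form of the transition law. Nevertheless, Huang, Mandjes and Spreij \cite{HMS} showed that it may leave no trace in the small-noise decay rates. For an \OU\ process on $[0,\infty)$ or $[0,d]$, with its long-run mean in the interior, the cost of reaching a high level at time $T$ is that of the unreflected process. The reason is an identity in \cite[Prop.\ 2.2]{HMS}: at each time, the most likely path is a convex combination of its two endpoints and the long-run mean.

In this paper we ask which domains in $\R^n$ behave in this way, and whether every \OU\ process has such a domain. One might expect that any convex domain will do, provided that the drift points inward. Every \OU\ process would then have many examples, for instance the ellipsoids on which its stationary density is constant. Both expectations turn out to be wrong.

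\vb

Let $A$ be a real $n\times n$ matrix that is \emph{stable}, by which we mean that its eigenvalues have positive real parts. A \emph{domain} is a closed convex set $D\subset\R^n$ with nonempty interior; it is \emph{proper} if $D\neq\R^n$. No smoothness or boundedness is assumed. With $B$ a standard Brownian motion in $\R^n$, the free and the reflected process solve the stochastic differential equations (\SDE s)
\[
\DD X^\epsilon_t=-AX^\epsilon_t\,\DD t+\sqrt\epsilon\,\DD B_t,\qquad
\DD Y^\epsilon_t=-AY^\epsilon_t\,\DD t+\sqrt\epsilon\,\DD B_t-\DD U^\epsilon_t,
\]
both started in $x\in D$. The reflection is normal: $Y^\epsilon$ stays in $D$, the process $U^\epsilon$ is continuous and of locally bounded variation, and $\ip{Y^\epsilon_t-z_t}{\DD U^\epsilon_t}\geqslant0$ for every continuous path $z$ in $D$. A drift $\alpha-\Gamma x$ with noise $\sqrt\epsilon\,\sigma\DD B$, where $\sigma$ is invertible and the reflection is conormal, is brought to this form by the map $x\mapsto\sigma^{-1}(x-\Gamma^{-1}\alpha)$.

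The Gaussian vector $X^\epsilon_T$ satisfies the large deviations principle (\LDP) with rate function
\[
V_T(x,y)=\tfrac12\ip{y-e^{-AT}x}{\Sigma_T^{-1}(y-e^{-AT}x)},\qquad
\Sigma_T:=\int_0^Te^{-At}e^{-A\tp t}\,\DD t .
\]
We call $D$ \emph{invisible} if, for all $x\in D$ and $T>0$, the vector $Y^\epsilon_T$ satisfies the \LDP\ on $D$ with the same rate function $V_T(x,\cdot)$.

\vb

Our first aim is to determine all invisible domains. Put $K:=\frac12(A-A\tp)$ and $M:=A\tp A$, and let $W$ be a \emph{scalar} standard Brownian motion. We define the \emph{dual process} in $\R^n$ by the It\^o equation
\begin{equation}\label{DUAL}
\DD P_s=-MP_s\,\DD s-\sqrt2\,KP_s\,\DD W_s,\qquad P_0=p .
\end{equation}
Theorem \ref{MAIN} states that $D$ is invisible if and only if its support function $h(p):=\sup_{z\in D}\ip pz$ is \emph{excessive}, that is,
\begin{equation}\label{EXC}
\E_p\,h(P_s)\leqslant h(p)\qquad\text{for all }p\in\R^n,\ s\geqslant0 .
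\end{equation}
Section \ref{SEC2} relates (\ref{EXC}) to the most likely paths of the free process, and Section \ref{SEC3} turns to the reflected process. For symmetric $A$ the criterion says that $D$ is invariant under $e^{-sA^2}$, whereas an inward drift only means invariance under $e^{-tA}$. For non-symmetric $A$, no polytope or orthant is invisible.

The second part of the paper is about existence. In Section \ref{SEC4} we show that there is a proper invisible domain if and only if $\sup_s\E_p|P_s|<\infty$ for some $p\neq0$, and a bounded one if and only if this holds for all $p$. We also show that in each dimension $n\geqslant 2$ there is a nonempty open set of stable matrices without any proper invisible domain. Section \ref{SEC5} settles the planar case. If the symmetric part of $A$ has eigenvalues $a\pm r$ with $r>0$, and $K\neq0$, then a proper invisible domain exists precisely when $a$ is at least a critical value $a_c$. This value solves an eigenvalue equation and satisfies $r/\sqrt2<a_c<r$, where both constants are optimal. For example, the process
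\[
\DD X_1=-X_1\,\DD t+\sqrt\epsilon\,\DD B_1,\qquad \DD X_2=(cX_1-X_2)\,\DD t+\sqrt\epsilon\,\DD B_2
\]
has a bounded invisible domain for $c=2$, while for $c=3$ every proper domain changes some of its decay rates. Section \ref{SEC6} comments on the assumptions.

\vb

Several lines of earlier work are relevant. The question is a small-noise relative of Kac's `principle of not feeling the boundary' \cite{Cie,Hsu}. That principle concerns short times, for which the drift is negligible and the geometric requirement is convexity; for reflected Brownian motion in convex domains see also \cite{NN}. Later studies of large deviations for reflected diffusions, such as \cite{BT,GW}, treat additive functionals over long times.

The closest results that we know come from the theory of invariant sets for elliptic systems, which goes back to Weinberger \cite{Wei}. Kresin and Maz'ya give a necessary and sufficient condition for the invariance of Euclidean balls \cite[Thm.\ 2.9]{KM2}. For the system (\ref{EL}) below it is (\ref{EXC}) with $h(p)=|p|$. Their results for general convex bodies \cite{KM1} concern systems without a zero-order term, and require every normal of the body to be an eigenvector of the transposed coefficient matrices. For smooth bounded domains, curvature conditions that keep solutions of second-order systems inside are classical \cite{AH,Har}. We have not found the criterion (\ref{EXC}) for general domains, or the existence problem, in this literature.

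Some of our tools are borrowed. Support functions are used to express invariance under first-order flows in control theory \cite{LJ}. The norms constructed in Section \ref{SEC4} are continuous-time versions of Protasov's invariant bodies \cite{Pro}. The reduction of moment growth to an eigenvalue problem on the circle is standard for linear \SDE s \cite{AOP}, and so is the use of three-term recursions for Ince's equation \cite[Ch.\ 7]{MW}.

\section{Most likely paths for Ornstein-Uhlenbeck}\label{SEC2}
The goal of this section is to decide when the most likely paths of the free process stay in a given domain. Stability is not needed for this, and in this section $A$ is any real matrix.

The action of a path $f$ on $[0,T]$ is $I(f):=\frac12\int_0^T|f'+Af|^2\,\DD t$ if $f$ is absolutely continuous, and $\infty$ otherwise. Among the paths from $x$ to $y$ it has minimum $V_T(x,y)$. By strict convexity the minimizer is unique; it is
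\begin{equation}\label{PATH}
f\s(t)=e^{-At}x+\Sigma_t\,e^{-A\tp(T-t)}\,\Sigma_T^{-1}(y-e^{-AT}x).
\end{equation}
These \emph{most likely paths} are exactly the restrictions to $[0,T]$ of the solutions of the Euler equation $(f'+Af)'=A\tp(f'+Af)$, that is, of
\begin{equation}\label{EL}
f''+2Kf'-Mf=0 .
\end{equation}
We say that $D$ is \emph{confining} if $f\s$ stays in $D$ for all $x,y\in D$ and all $T>0$.

By (\ref{PATH}), for each $\delta>0$ there are matrices $C_\pm=C_\pm(\delta)$ such that every solution of (\ref{EL}) satisfies
\begin{equation}\label{MID}
f(t)=C_-f(t-\delta)+C_+f(t+\delta).
\end{equation}

\begin{lemma}\label{LMID}
As $\delta\downarrow0$, we have $C_\pm=\frac12\big(\Id\pm\delta K-\frac12\delta^2M\big)+O(\delta^3)$.
\end{lemma}
\begin{proof}
Denote the leading terms by $\tilde C_\pm$, and let $f$ solve (\ref{EL}). The expression $\tilde C_-f(-\delta)+\tilde C_+f(\delta)-f(0)$ is linear in $(f(0),f'(0))$, is even in $\delta$, and vanishes at $\delta=0$. Its coefficient of $\delta^2$ is $\frac12(f''+2Kf'-Mf)(0)=0$. It is therefore $O(\delta^4)(|f(0)|+|f'(0)|)$. Next, the linear map
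\[
(f(0),f'(0))\mapsto\Big(\frac{f(\delta)+f(-\delta)}2,\frac{f(\delta)-f(-\delta)}{2\delta}\Big)
\]
tends to the identity, so $|f(0)|+|f'(0)|=O(\delta^{-1})(|f(\delta)|+|f(-\delta)|)$. The values $f(\pm\delta)$ are arbitrary, and the claim follows.
\end{proof}

We record some properties of the dual process. It depends linearly on $p$, and $\E_pP_s=e^{-sM}p$. As $K$ is skew-symmetric, $\DD|P_s|^2=2(|KP_s|^2-|AP_s|^2)\,\DD s$, so that
\begin{equation}\label{BOUND}
e^{-\|A\|^2s}|p|\leqslant|P_s|\leqslant e^{\|K\|^2s}|p| .
\end{equation}
Fix $t\in\R$ and put $t_s:=t+\sqrt2\,W_s$. For smooth $w:\R\to\R^n$, It\^o's formula gives
\begin{equation}\label{ITO}
\DD\ip{P_s}{w(t_s)}=\ip{P_s}{(w''+2Kw'-Mw)(t_s)}\,\DD s+\sqrt2\,\ip{P_s}{(w'+Kw)(t_s)}\,\DD W_s .
\end{equation}
Thus every solution of (\ref{EL}) yields a local martingale. A support function is lower semicontinuous and bounded below by a linear function, so the expectation in (\ref{EXC}) is well defined in $(-\infty,\infty]$. If $0\in D$, then $h\geqslant0$.

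\begin{proposition}\label{NEC}
If a domain $D$ contains $0$ and is confining, then $h$ is excessive.
\end{proposition}
\begin{proof}
By (\ref{MID}) we have $C_-D+C_+D\subset D$, which means that
\[
\tfrac12h(2C_-\tp p)+\tfrac12h(2C_+\tp p)\leqslant h(p)\qquad\text{for all }p.
\]
Let $\zeta_0,\zeta_1,\dots$ be independent fair signs, and define $p_0:=p$ and $p_{j+1}:=2C_{\zeta_j}\tp p_j$. Then $\E\,h(p_N)\leqslant h(p)$ for all $N$. By Lemma \ref{LMID},
\[
p_{j+1}-p_j=-\tfrac12\delta^2Mp_j-\delta\zeta_jKp_j+O(\delta^3|p_j|).
\]
Choose $\delta^2=2s/N$ and let $N\to\infty$. The diffusion approximation for Markov chains \cite[Cor.\ 7.4.2]{EK} shows that $p_N$ converges in distribution to $P_s$. Since $h$ is nonnegative and lower semicontinuous, $\E_ph(P_s)\leqslant\liminf_N\E\,h(p_N)\leqslant h(p)$.
\end{proof}

\begin{proposition}\label{SUF}
If a domain $D$ contains $0$ and $h$ is excessive, then $D$ is confining. Moreover, $f\s$ stays in $\inter D$ whenever $x,y\in\inter D$.
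\end{proposition}
\begin{proof}
We first assume that $T\|K\|<\pi$. Let $x,y\in D$ and $t\in(0,T)$, and let $\tau$ be the exit time of $t_s$ from $(0,T)$. The process $t_s$ has generator $\DD^2/\DD t^2$ and $\|K\|^2<\pi^2/T^2$, so $\E\exp(\|K\|^2\tau)<\infty$. By (\ref{BOUND}) and (\ref{ITO}), the process $\ip{P_s}{f\s(t_s)}$ stopped at $\tau$ is a uniformly integrable martingale. As $f\s(t_\tau)\in\{x,y\}$,
\begin{equation}\label{REP}
\ip p{f\s(t)}=\E_p\ip{P_\tau}{f\s(t_\tau)}\leqslant\E_ph(P_\tau).
\end{equation}
If $h(p)<\infty$, then $(h(P_{j/N}))_{j\geqslant0}$ is a nonnegative supermartingale, and hence $\E_ph(P_{\lceil N\tau\rceil/N})\leqslant h(p)$. Lower semicontinuity and Fatou's lemma give $\E_ph(P_\tau)\leqslant h(p)$. So $\ip p{f\s(t)}\leqslant h(p)$ for all $p$, that is, $f\s(t)\in D$. In particular, $C_-D+C_+D\subset D$ for small $\delta$.

Now let $T$ be arbitrary and $x,y\in\inter D$. We claim that if $f\s$ stays in $D$, then it stays in $\inter D$. Otherwise, let $t\in(0,T)$ be its first time on the boundary. For small $\delta$ the matrix $C_-$ is invertible, so $C_-(\inter D)+C_+D$ is an open subset of $D$. By (\ref{MID}) this set contains $f\s(t)$, a contradiction.

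Keeping $x,y\in\inter D$ fixed, consider the set of $T>0$ for which $f\s$ stays in $D$. It contains all small $T$. Since (\ref{PATH}) is continuous in $(t,T)$, it is closed in $(0,\infty)$, and by the claim it is also open. It is therefore all of $(0,\infty)$. Endpoints on the boundary are handled by approximating them with interior points.
\end{proof}

For $n=1$ and $A=\gamma$ we have $P_s=e^{-\gamma^2s}p$, and the equality in (\ref{REP}) is the convex combination of \cite{HMS}. Its three weights are the probabilities that $t_s$, killed at rate $\gamma^2$, exits at $0$, exits at $T$, or is killed first.

\section{Invisible domains for reflected Ornstein-Uhlenbeck}\label{SEC3}
In this section we pass from paths to decay rates; $A$ is again stable. We first recall the sample-path \LDP\ in a convex domain. For $u\in L^2([0,T];\R^n)$, let $g^u$ be the solution of the equation for $Y^\epsilon$ with $\sqrt\epsilon\,\DD B_t$ replaced by $u(t)\,\DD t$.

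\begin{theorem}[Ren, Xu and Zhang {\cite[Thm.\ 3.1]{RXZ}}, special case]\label{LDPD}
For every domain $D$ and every $x\in D$, the process $Y^\epsilon$ satisfies the \LDP\ in $C([0,T];D)$ with the good rate function
\[
I^D(g):=\inf\Big\{\frac12\int_0^T|u|^2\,\DD t:\ g^u=g\Big\}.
\]
\end{theorem}

The next lemma extends the inward-drift case of \cite[Prop.\ 3.2]{HMS} to general domains.

\begin{lemma}\label{SAME}
If $e^{-At}D\subset D$ for all $t\geqslant0$, then $I^D(g)=I(g)$ for every path $g$ in $D$ that starts in $x$.
\end{lemma}
\begin{proof}
If $I(g)<\infty$, the control $u=g'+Ag$ produces $g$ without reflection, so $I^D\leqslant I$. Conversely, let $g=g^u$, with reflection term $U$. For $t_0<t$,
\[
|g(t)-g(t_0)|^2\leqslant2\int_{t_0}^t\ip{g-g(t_0)}{u-Ag}.
\]
Taking the maximum over $t\in[t_0,t_1]$ gives $|g(t_1)-g(t_0)|\leqslant2\int_{t_0}^{t_1}|u-Ag|$. Hence $g$ and $U$ are absolutely continuous. For almost every $t$ we then have $u=g'+Ag+U'$ and $\ip{g(t)-z}{U'(t)}\geqslant0$ for all $z\in D$. Choosing $z=g(t\pm\delta)$ and letting $\delta\downarrow0$ gives $\ip{g'}{U'}=0$. Choosing $z=e^{-A\delta}g(t)$ gives $\ip{Ag}{U'}\geqslant0$. It follows that $|u|^2\geqslant|g'+Ag|^2$ almost everywhere.
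\end{proof}

We can now prove the characterization.

\begin{theorem}\label{MAIN}
Let $A$ be stable. For a domain $D$ the following are equivalent:
\begin{itemize}
\item[(i)] $D$ is invisible;
\item[(ii)] $D$ is confining;
\item[(iii)] the support function of $D$ satisfies (\ref{EXC}).
\end{itemize}
In that case $D$ is invariant under $e^{-tA}$ and $e^{-tM}$ for all $t\geqslant0$. Moreover, if $x\in\inter D$, $T>0$, and $G$ is a nonempty bounded open set with closure in $\inter D$, then for some $c>0$, as $\epsilon\downarrow0$,
\begin{equation}\label{RATIO}
\frac{\pp_x(Y^\epsilon_T\in G)}{\pp_x(X^\epsilon_T\in G)}=1+O(e^{-c/\epsilon}).
\end{equation}
\end{theorem}
\begin{proof}
Assume (ii). Taking $y=x$ in (\ref{PATH}) and letting $T\to\infty$ shows that $e^{-At}D\subset D$. Hence $0\in D$, and Proposition \ref{NEC} gives (iii). Assume (iii). For $z\in D$ and all $p$ we have $\ip p{e^{-sM}z}=\E_p\ip{P_s}z\leqslant h(p)$, so $e^{-sM}D\subset D$. As $M$ is positive definite, $0\in D$, and Proposition \ref{SUF} gives (ii).

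By Theorem \ref{LDPD} and the contraction principle, $Y^\epsilon_T$ satisfies the \LDP\ with rate function $V^D_T(x,y):=\min\{I^D(g):g(T)=y\}$. Rate functions are unique, so (i) says that $V^D_T=V_T$ on $D\times D$ for all $T$. Under (ii) this follows from Lemma \ref{SAME}.

Conversely, assume (i), and let $g$ attain $V^D_T(x,y)$. Splitting the controls at a time $t\in(0,T)$, we obtain
\begin{align*}
V_T(x,y)=I^D(g)&\geqslant V^D_t(x,g(t))+V^D_{T-t}(g(t),y)\\
&=V_t(x,g(t))+V_{T-t}(g(t),y).
\end{align*}
So the concatenation of the free most likely paths from $x$ to $g(t)$ and from $g(t)$ to $y$ minimizes $I$. By uniqueness it equals $f\s$. Thus $f\s(t)=g(t)\in D$, which is (ii).

It remains to prove (\ref{RATIO}). Let $v$ be the infimum of $V_T(x,\cdot)$ over $G$, which is also its minimum over $\bar G$. Let $F$ be the closed set of paths that start in $x$, end in $\bar G$, and do not stay in $\inter D$. A path from $x$ to $\bar G$ with action at most $v$ is a most likely path, so by Proposition \ref{SUF} it is not in $F$. Since $I$ has compact level sets on the paths starting in $x$, we get $\inf_FI>v$. The processes $X^\epsilon$ and $Y^\epsilon$ coincide until they leave $\inter D$, and hence
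\[
|\pp_x(Y^\epsilon_T\in G)-\pp_x(X^\epsilon_T\in G)|\leqslant\pp_x(Y^\epsilon\in F)+\pp_x(X^\epsilon\in F).
\]
By Theorem \ref{LDPD} and Lemma \ref{SAME}, applied to $D$ and to $\R^n$, the right-hand side has decay rate at least $\inf_FI$. The decay rate of $\pp_x(X^\epsilon_T\in G)$ is $v$, and (\ref{RATIO}) follows.
\end{proof}

If $D$ is bounded and $h$ is $C^2$ away from the origin, then by It\^o's formula and (\ref{BOUND}) the criterion is a linear differential inequality:
\begin{equation}\label{GEN}
\cL h(p):=\ip{\nabla^2h(p)Kp}{Kp}-\ip{\nabla h(p)}{Mp}\leqslant0,\qquad p\neq0 .
\end{equation}
In particular, a ball centered at $0$ is invisible if and only if $|Kp|\leqslant|Ap|$ for all $p$. This holds for every normal matrix $A$. If $A$ is symmetric, then $P_s=e^{-sA^2}p$, and an arbitrary domain is invisible if and only if $e^{-sA^2}D\subset D$ for all $s\geqslant0$. Polyhedra can be treated just as explicitly.

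\begin{proposition}\label{POLY}
A polyhedral domain $D$ is invisible if and only if $e^{-sM}D\subset D$ for all $s\geqslant0$ and $K\nu=0$ for every facet normal $\nu$. If $D$ contains no line, the second condition says that $A$ is symmetric.
\end{proposition}
\begin{proof}
Let $D$ be invisible. The first condition is part of Theorem \ref{MAIN}. Take $z$ in the relative interior of a facet with outward normal $\nu$, and a small vector $v\perp\nu$. By Lemma \ref{LMID}, $D$ contains
\[
C_-(z-v)+C_+(z+v)=z+\delta Kv+O(\delta^2).
\]
Hence $\ip\nu{Kv}\leqslant0$, and the same holds for $-v$. Together with $\ip{K\nu}\nu=0$ this gives $K\nu=0$.

Conversely, let $L$ be the space of directions of the lines contained in $D$. The facet normals span $L^\perp$, and $h=\infty$ outside $L^\perp$. The first condition implies that $M$ preserves $L$, and hence $L^\perp$. By the second condition, $P_s=e^{-sM}p$ for $p\in L^\perp$. Now (\ref{EXC}) follows from the first condition.
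\end{proof}

Consider, for instance, the drift $\alpha-\Gamma x$ with $\Gamma$ stable, isotropic noise, and the orthant $[0,\infty)^n$. The orthant is invisible if and only if $\Gamma$ is symmetric and the flow $x'=\Gamma\alpha-\Gamma^2x$ preserves it. The latter means that $\Gamma\alpha\geqslant0$ and that $\Gamma^2$ has no positive off-diagonal entry. For $n=1$ this reduces to $\alpha\geqslant0$. For $\Gamma=\left(\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right)$ and $\alpha=(1,3)\tp$ the drift points strictly inward, but $\Gamma\alpha=(-1,5)\tp$, so the quadrant is not invisible.

\section{Existence of invisible domains}\label{SEC4}
This section determines the stable matrices that admit a proper invisible domain. Define the norms $\varphi_s(p):=\E_p|P_s|$ and the linear subspace
\[
\cE:=\Big\{p\in\R^n:\ \sup_{s\geqslant0}\varphi_s(p)<\infty\Big\}.
\]
By the Markov property, $\E_p\varphi_u(P_s)=\varphi_{u+s}(p)$.

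We call a subspace \emph{reducing} if it is invariant under $M$ and $K$. Since $M$ is symmetric and $K$ is skew-symmetric, the orthogonal projection onto such a subspace commutes with both, and hence with the flow of (\ref{DUAL}). Conversely, suppose that a subspace $\cV$ satisfies $P_s\in\cV$ almost surely for all $p\in\cV$ and $s\geqslant0$. Then the projection of $P$ onto $\cV^\perp$ has zero drift and diffusion coefficients, so $\cV$ is reducing.

\begin{theorem}\label{EXIST}
Let $A$ be stable. The support function of an invisible domain is infinite outside $\cE$. There is an invisible domain $D=-D$ whose support function is finite on all of $\cE$. Consequently, a proper invisible domain exists if and only if $\cE\neq\{0\}$, and a bounded one exists if and only if $\cE=\R^n$.
\end{theorem}
\begin{proof}
An invisible domain contains a ball, say with center $z$ and radius $\eta$. Then $h(p)\geqslant\ip zp+\eta|p|$, and (\ref{EXC}) gives
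\[
\eta\,\varphi_s(p)\leqslant h(p)-\ip z{e^{-sM}p}\leqslant h(p)+|z||p| .
\]
This proves the first statement.

We next show that $\cE$ is reducing. Fix a nonzero $p\in\cE$ and $s\geqslant0$, and let $\mathcal U$ be the linear span of the support of $P_s$. The seminorms $\varphi$ on $\mathcal U$ with maximum $1$ on the unit sphere form a compact set, on which $\varphi\mapsto\E_p\varphi(P_s)$ is continuous and positive. Since $\E_p\varphi_u(P_s)$ is bounded in $u$, the norms $\varphi_u$ are uniformly bounded on the unit sphere of $\mathcal U$. Thus $\mathcal U\subset\cE$, as required.

Write $\cE$ as an orthogonal sum of minimal nonzero reducing subspaces, and let $\cV$ be one of them. We construct an excessive norm $h_\cV$ on $\cV$. The function $\beta(s):=\max\{\varphi_s(p):p\in\cV,\,|p|=1\}$ is bounded and submultiplicative.

If $\beta(s)<1$ for some $s$, then $\beta$ decays exponentially, and we can take $h_\cV:=\int_0^\infty\varphi_u\,\DD u$.

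Otherwise, let $h_\cV$ be a limit point of the equi-Lipschitz norms $N^{-1}\int_0^N\varphi_u\,\DD u$ on $\cV$, as $N\to\infty$. It is a seminorm with $\E_ph_\cV(P_s)=h_\cV(p)$. It is nonzero, because the sum of $\varphi_u$ over an orthonormal basis of $\cV$ is at least $\beta(u)\geqslant1$. Its kernel is preserved by $P$, hence reducing, hence trivial. So $h_\cV$ is a norm.

For $p\in\cE$ with components $p_\cV$, put $h(p):=\sum_\cV h_\cV(p_\cV)$, and put $h:=\infty$ outside $\cE$. This function is excessive. It is the support function of $D_0+\cE^\perp$, where $D_0$ is a symmetric convex body in $\cE$. By Theorem \ref{MAIN} this domain is invisible. The last statement follows because a domain is proper if and only if $h$ is finite at some $p\neq0$, and bounded if and only if $h$ is finite everywhere.
\end{proof}

The mean $\E_pP_s$ always tends to $0$, so it is not obvious that $\cE$ can be trivial. The next result shows that a weakly damped oscillation has this effect, under an irreducibility condition.

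\begin{theorem}\label{HOPF}
Let $A_0$ be a real matrix with a nonzero purely imaginary eigenvalue, let $K$ and $M$ be formed from $A_0$, and put $Z:=M+K^2$. Suppose that the matrices $e^{tK}Ze^{-tK}$, $t\in\R$, have no common invariant subspace other than $\{0\}$ and $\R^n$. Then no stable matrix sufficiently close to $A_0$ has a proper invisible domain.

Moreover, for every $n\geqslant2$ there is a nonempty open set of stable matrices without a proper invisible domain.
\end{theorem}
\begin{proof}
Suppose that stable matrices $A_k\to A_0$ have proper invisible domains. By Theorem \ref{EXIST} we may take these to be the unit balls of nonzero seminorms $N_k$. Dilates of confining domains are confining. We may therefore assume that $N_k$ has maximum $1$ on the unit sphere, and we have
\[
N_k(f\s(t))\leqslant\max\{N_k(x),N_k(y)\}
\]
for all most likely paths of $A_k$. A subsequence of $N_k$ converges locally uniformly to a nonzero seminorm $N$, and (\ref{PATH}) is continuous in $A$. Hence $D:=\{N\leqslant1\}$ is a proper domain that is confining for $A_0$. By Proposition \ref{NEC}, its support function $h$ is excessive for the dual process of $A_0$.

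The equation $v'=-A_0v$ has a solution that runs periodically around an ellipse. It also solves (\ref{EL}), and $v'$ never vanishes. With $t_s=\sqrt2\,W_s$, we claim that $v$ and $p\neq0$ can be chosen such that
\begin{equation}\label{ORTH}
\ip{P_s}{v'(t_s)}=0\qquad\text{almost surely, for every }s\geqslant0 .
\end{equation}
If $N(v)\equiv0$, then $D$ contains the plane of the ellipse. Take any $p\neq0$ with $h(p)<\infty$. Then $h(P_s)<\infty$ almost surely, so $P_s$ is orthogonal to this plane.

Otherwise, scale $v$ and shift time so that $v$ stays in $D$ and $v(0)\in\partial D$. Take $p\neq0$ with $h(p)=\ip p{v(0)}$. By (\ref{BOUND}) and (\ref{ITO}), $\ip{P_s}{v(t_s)}$ is a martingale. The variable $h(P_s)-\ip{P_s}{v(t_s)}$ is nonnegative and has nonpositive mean, so it vanishes. Thus $t\mapsto\ip{P_s}{v(t)}$ is maximal at $t=t_s$, which gives (\ref{ORTH}).

Let $\cW$ be the space of smooth $w:\R\to\R^n$ for which the process $\ip{P_s}{w(t_s)}$ vanishes identically, and write $\partial$ for differentiation. For $w\in\cW$, both coefficients in (\ref{ITO}) vanish. So $\cW$ is invariant under $\partial+K$ and under
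\[
\partial^2+2K\partial-M=(\partial+K)^2-Z,
\]
and hence under $Z$. If a constant matrix $Q$ preserves $\cW$, then so does the commutator $[\partial+K,Q]=[K,Q]$. The subspace $\{w(0):w\in\cW\}$ is therefore invariant under $Z$, $[K,Z]$, $[K,[K,Z]],\dots$, and hence under every $e^{tK}Ze^{-tK}$. It contains $v'(0)\neq0$ and is orthogonal to $p\neq0$. This contradicts the assumption, and proves the first statement.

For the second statement we construct a suitable $A_0$ in the closure of the stable matrices. Let $K$ be block diagonal, with $2\times2$ rotation generators of rationally independent frequencies $\omega_i>0$, and a last $1\times1$ zero block if $n$ is odd. Let $\cS$ be the space of symmetric matrices whose diagonal blocks all have trace zero. Under conjugation by $e^{tK}$ it splits into planes that rotate with the frequencies $2\omega_i$, $|\omega_i\pm\omega_j|$ for $i<j$, and, if $n$ is odd, $\omega_i$. These are distinct and nonzero.

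Choose $S_0\in\cS$ with a nonzero component in each plane. Then $[S_0,K]$ has the same property, so its conjugates span $\cS$. In terms of matrix units, $\cS$ contains $E_{11}-E_{22}$ and all $E_{ij}+E_{ji}$ with $i\neq j$, and these generate the full matrix algebra. So the conjugates of $[S_0,K]$ have no nontrivial common invariant subspace. By compactness of the Grassmannians, the same is true for all matrices close to $[S_0,K]$.

Put $S:=S_0$ for even $n$, and $S:=S_0+E_{nn}$ for odd $n$. For small $\eta>0$, first-order perturbation theory shows that the eigenvalues of $K+\eta S$ are non-real with real parts $O(\eta^2)$, except for one eigenvalue $\eta+O(\eta^2)$ if $n$ is odd. Let $\eta c$ be the smallest real part, and put $A_0:=K+\eta(S-c\,\Id)$. Then $A_0$ has a nonzero purely imaginary eigenvalue, and
\[
Z/\eta=[S_0,K]+\eta(S-c\,\Id)^2 .
\]
So the first statement applies when $\eta$ is small. Finally, $A_0+a\,\Id$ is stable for all $a>0$, and stability is an open condition.
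\end{proof}

\section{Critical damping in the plane}\label{SEC5}
The objective of this section is to locate the transition exactly for $n=2$. With $J$ the rotation through $\pi/2$, write
\[
A=a\,\Id+\omega J+R,
\]
where $R$ is symmetric with eigenvalues $\pm r$, $r\geqslant0$. Since $\det A=a^2+\omega^2-r^2$, the matrix is stable if and only if $a>a_0:=\sqrt{(r^2-\omega^2)^+}$. If $r\omega=0$, then $A$ is normal and centered discs are invisible. We therefore assume that $r\omega\neq0$.

For $\xi\in\R$, consider the Ince operator
\[
\cG_\xi H:=H''+\xi\sin(2\theta)\,H'-\xi\cos(2\theta)\,H
\]
on $2\pi$-periodic functions. It is self-adjoint for the weight $\mu(\theta):=\exp(-\frac12\xi\cos2\theta)$. Its largest eigenvalue $\Lambda(\xi)$ is simple, is continuous in $\xi$, and has a positive analytic eigenfunction $H_\xi$. By simplicity, $H_\xi$ is even and $\pi$-periodic. Integration against $\mu H_\xi$ gives a \emph{comparison principle}: if $H>0$ is smooth and $\cG_\xi H\leqslant\kappa H$, then $\Lambda(\xi)\leqslant\kappa$, with strict inequality unless $\cG_\xi H\equiv\kappa H$.

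We first collect the properties of $H_\xi$ and $\Lambda$ that we need. Throughout, $\theta$ denotes the polar angle of $p$.

\begin{lemma}\label{INCE}
Let $\xi>0$. The function $h_\xi(p):=|p|H_\xi(\theta)$ is the support function of a bounded domain $D_\xi$, which is symmetric in both axes and has an analytic boundary of positive curvature. The function $\Delta(\xi):=\Lambda(\xi)-\xi+1$ is positive and nonincreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
For the first claim it suffices to show that the radius of curvature $\rho:=H_\xi+H_\xi''$ is positive. Applying $1+\DD^2/\DD\theta^2$ to the eigenvalue equation gives
\[
\rho''+\xi\sin(2\theta)\rho'+3\xi\cos(2\theta)\rho=\Lambda(\xi)\rho,
\]
that is, $\cG_{-\xi}(\mu\rho)=\Lambda(\xi)\,\mu\rho$. The operator $\cG_{-\xi}$ is $\cG_\xi$ shifted by $\pi/2$. So $\mu\rho$ is a multiple of $H_\xi(\cdot+\pi/2)$, and the multiple is positive since $\int\rho=\int H_\xi>0$.

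Next, $\cG_\xi\sin\theta=(\xi-1)\sin\theta$. This eigenfunction changes sign, so $\Delta>0$. For $\xi'>\xi$,
\[
(\cG_{\xi'}-\xi')H_\xi=(\Lambda(\xi)-\xi)H_\xi-2(\xi'-\xi)\cos\theta\,(H_\xi\cos\theta-H_\xi'\sin\theta).
\]
The product $\cos\theta\,(H_\xi\cos\theta-H_\xi'\sin\theta)$ equals $p_1\,\partial h_\xi/\partial p_1$ on the unit circle. It is nonnegative, because $h_\xi$ is convex and even in $p_1$. The comparison principle gives $\Delta(\xi')\leqslant\Delta(\xi)$.
\end{proof}

\begin{lemma}\label{CF}
For $\xi>0$ we have $\Lambda(\xi)>0$ and
\begin{equation}\label{CHI}
\xi^2<\chi(\Lambda(\xi)),\qquad\text{where}\quad\chi(\lambda):=\frac{4\lambda(\lambda+4)(\lambda+16)}{\lambda+96}.
\end{equation}
Furthermore, $\Lambda(\xi)=\frac38\xi^2+O(\xi^4)$ as $\xi\downarrow0$, and $\Delta(4)>\frac1{100}$.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(\xi)$; by Lemma \ref{INCE}, $\Lambda>-1$. Expand $H_\xi=\sum_{k\in\mathbb Z}c_ke^{2ik\theta}$. The coefficients are real and decay rapidly, with $c_{-k}=c_k$ and $c_0>0$. They satisfy
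\[
(\Lambda+4k^2)c_k=\xi\big[(k-\tfrac32)c_{k-1}-(k+\tfrac32)c_{k+1}\big].
\]
Multiply by $(k^2-\frac14)c_k$ and sum over $k\geqslant N\geqslant2$. The right-hand side telescopes:
\[
\sum_{k\geqslant N}(k^2-\tfrac14)(\Lambda+4k^2)c_k^2=\xi(N^2-\tfrac14)(N-\tfrac32)\,c_{N-1}c_N .
\]
The left-hand side is positive, since otherwise $c_k=0$ for $k\geqslant N$ and the recursion would give $c_0=0$. Hence $z_k:=\xi(k+\frac32)c_{k+1}/c_k$ is well defined and positive for $k\geqslant1$. The recursion becomes
\begin{equation}\label{FRAC}
\Lambda=\frac{\frac32\xi^2}{\Lambda+4+z_1},\qquad
z_k=\frac{(k+\frac32)(k-\frac12)\xi^2}{\Lambda+4(k+1)^2+z_{k+1}} .
\end{equation}
Thus $\Lambda>0$ and $0<z_1<\frac54\xi^2/(\Lambda+16)$. Substituting these bounds in the first equation yields (\ref{CHI}) and the expansion at $0$.

Finally, let $\xi=4$, so that $\Lambda>3$, and suppose that $\Lambda\leqslant3.01$. Then (\ref{FRAC}) gives in turn
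\[
z_3<\frac{180}{67}<2.7,\qquad z_2>\frac{84}{41.71}>2,\qquad z_1<\frac{20}{21}<0.96,\qquad\Lambda>\frac{24}{7.97}>3.01,
\]
a contradiction.
\end{proof}

We now arrive at the main result for the plane. We use orthonormal coordinates in which $M$ is diagonal, with the larger eigenvalue first.

\begin{theorem}\label{PLANE}
Let $A$ be a stable $2\times2$ matrix with $r\omega\neq0$, and put $\xi:=2r\sqrt{a^2+\omega^2}/\omega^2$. A proper invisible domain exists if and only if
\begin{equation}\label{CRIT}
\omega^2\Lambda(\xi)\leqslant a^2+r^2 .
\end{equation}
In that case $D_\xi$ is invisible, and every proper invisible domain is bounded. Moreover:
\begin{itemize}
\item[(a)] For fixed $r$ and $\omega$ there is a number $a_c>a_0$ such that (\ref{CRIT}) holds if and only if $a\geqslant a_c$.
\item[(b)] For $a=a_c$, the proper invisible domains are exactly the dilates of $D_\xi$. They are not ellipses.
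\item[(c)] We have $r/\sqrt2<a_c<r$. The ratio $a_c/r$ tends to $1/\sqrt2$ as $r/|\omega|\to0$, and to $1$ as $r/|\omega|\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Multiplying $A$ by a positive constant only changes the time scale in (\ref{EL}), and reflecting one axis changes the sign of $\omega$. So we may assume that $\omega=1$. Put $b:=\sqrt{a^2+1}$ and $\kappa:=a^2+r^2$; stability implies $b>r$. The matrix $A$ is the sum of $b$ times a rotation and $r$ times a reflection, so its singular values are $b\pm r$. Thus
\[
K=J,\qquad M=\mathrm{diag}\big((b+r)^2,(b-r)^2\big),\qquad\xi=2br .
\]
In polar coordinates, (\ref{DUAL}) reads
\[
\DD\log|P_s|=-(\kappa+\xi\cos2\theta_s)\,\DD s,\qquad
\DD\theta_s=\xi\sin2\theta_s\,\DD s-\sqrt2\,\DD W_s .
\]
For continuous $H$, the Feynman-Kac formula gives
\begin{equation}\label{FK}
\E_p\big[|P_s|H(\theta_s)\big]=|p|\,e^{-\kappa s}\,(e^{s\cG_\xi}H)(\theta).
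\end{equation}
If $\Lambda(\xi)\leqslant\kappa$, then $h_\xi$ is excessive by (\ref{FK}), so $D_\xi$ is invisible.

Conversely, let $D$ be proper and invisible, and choose $p\neq0$ with $h(p)<\infty$. Then $h(P_1)<\infty$ almost surely, and $\theta_1$ has a positive density on the circle. So the convex cone $\{h<\infty\}$ is dense, and hence equals $\R^2$. Thus $D$ is bounded, and $h(p)=|p|H(\theta)$ with $H$ continuous, nonnegative and not identically zero. By (\ref{EXC}) and (\ref{FK}),
\[
e^{s\cG_\xi}H\leqslant e^{\kappa s}H .
\]
Integrating against $\mu H_\xi$ gives $\Lambda(\xi)\leqslant\kappa$. If $\Lambda(\xi)=\kappa$, the two sides have the same integral and therefore coincide, so $H$ is a multiple of $H_\xi$. This proves the criterion (\ref{CRIT}), and uniqueness up to dilation when it holds with equality.

\vb

We next study, for $a\geqslant a_0$, the function
\[
\Psi(a):=\Lambda(2br)-\kappa=\Delta(2br)-(b-r)^2 .
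\]
It is continuous, and strictly decreasing by Lemma \ref{INCE}. For (a) and the inequalities in (c) it suffices to show that $\Psi(r)<0$ and $\Psi(\max\{a_0,r/\sqrt2\})>0$; then $a_c$ is the zero of $\Psi$.

For a positive definite form $q(p)=\ip{Qp}p$, the operator in (\ref{GEN}) satisfies
\begin{equation}\label{ELL}
\cL q=2q(Jp)-2\ip{Qp}{Mp},\qquad
\cL\sqrt q=\frac{\cL q}{2\sqrt q}-\frac{\ip{Qp}{Jp}^2}{q^{3/2}} .
\end{equation}
Let $a=r$, so that $b^2-r^2=1$, and take $Q=\mathrm{diag}(b-r,b+r)$. Then $\cL q=0$, so $\cL\sqrt q$ is nonpositive and not identically zero. Since $\cL(|p|H)=|p|(\cG_\xi-\kappa)H$, the comparison principle gives $\Psi(r)<0$.

For the other inequality we distinguish three cases.
\begin{itemize}
\item \emph{Case 1}: $r^2\geqslant2$. Then $a_0\geqslant r/\sqrt2$. At $a=a_0$ we have $b=r$, so $\Psi=\Delta(2r^2)>0$.
\item \emph{Case 2}: $12/7<r^2<2$. Take $a=r/\sqrt2$, which exceeds $a_0$. Then $\xi<4$ and $0<b-r=(1-r^2/2)/(b+r)<1/14$. By Lemmas \ref{INCE} and \ref{CF}, $\Psi>\frac1{100}-\frac1{196}>0$.
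\item \emph{Case 3}: $r^2\leqslant12/7$. Take again $a=r/\sqrt2$. Then $\kappa=\frac32r^2\leqslant\frac{18}7$ and $\xi^2=\frac89\kappa(\kappa+3)$. The inequality $\chi(\kappa)\leqslant\frac89\kappa(\kappa+3)$ simplifies to $7\kappa\leqslant18$, so it holds. By (\ref{CHI}), $\chi(\kappa)<\chi(\Lambda(\xi))$. As $\chi$ is increasing on $(0,\infty)$, we get $\Psi>0$.
\end{itemize}

We turn to the limits in (c). As $r\to0$, the bound $a_c<r$ gives $\xi^2=4r^2+O(r^4)$ at $a=a_c$. By Lemma \ref{CF}, $a_c^2+r^2=\Lambda(\xi)=\frac32r^2+O(r^4)$, so $a_c/r\to1/\sqrt2$. As $r\to\infty$, the claim follows from $\sqrt{r^2-1}<a_c<r$.

To complete (b), suppose that $a=a_c$ and that $D_\xi$ is an ellipse. It is centered, so $h_\xi=\sqrt q$ for some positive definite form $q$, and $\cL\sqrt q=0$. By (\ref{ELL}), the polynomial $q$ divides $\ip{Qp}{Jp}^2$. Being irreducible over $\R$, it divides the quadratic form $\ip{Qp}{Jp}$. That form vanishes at the eigenvectors of $Q$, so it is identically zero, and $Q$ is scalar. But a constant is not an eigenfunction of $\cG_\xi$ for $\xi>0$. This contradiction completes the proof.
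\end{proof}

In particular, a stable $2\times2$ matrix has a bounded invisible domain whenever its symmetric part is positive semidefinite. It has no proper invisible domain if the eigenvalues of its symmetric part satisfy $\lambda_{\min}\leqslant-(3-2\sqrt2)\lambda_{\max}$. In the example of the introduction, $a=1$ and $r=|\omega|=|c|/2$, so the critical value of $|c|$ lies strictly between $2$ and $2\sqrt2$. A numerical evaluation of (\ref{FRAC}) puts it near $2.64$.

\section{Discussion on the assumptions}\label{SEC6}
The restriction to convex sets is natural. As $T\downarrow0$, the path (\ref{PATH}) converges to the segment from $x$ to $y$, so any closed set that contains its most likely paths is convex.

We have only treated normal reflection. Our proof that confining domains are invisible relies on this through Lemma \ref{SAME}, since an oblique reflection term can lower the cost of moving along the boundary. The proof that invisible domains are confining uses much less, namely a sample-path \LDP\ with a good rate function that is time-homogeneous and additive over time intervals. The non-existence statements of Theorems \ref{HOPF} and \ref{PLANE} therefore hold for any boundary behavior with such an \LDP.

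For $n\geqslant3$, Theorem \ref{EXIST} reduces existence to a first-moment problem for (\ref{DUAL}). The direction $P_s/|P_s|$ is then a degenerate diffusion on the sphere, and we do not have a formula as explicit as (\ref{CRIT}). Nonlinear drifts are outside the scope of the method, because the duality (\ref{ITO}) depends on the linearity of the Euler equation.

\end{document}
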